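\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of annealing up to the critical line\\
for the zero-field Hopfield model with Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hopfield network with $N$ Ising neurons, $p$ independent
standard Gaussian patterns and no external field, in the high storage regime
$p/N\to\alpha$. Barra, Genovese, Guerra and Tantari proved that its limiting
quenched free energy is given by the annealed expression for
$\beta\le1/(1+\sqrt\alpha)$. They compared the network with two other spin
glasses, whose high temperature phases have to be solved first. We give a
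direct proof, about one page long, based on one Gaussian integration by parts
and on Jensen's inequality. The Gaussian spins of the bipartite representation
are confined to a ball, and two replicas are coupled in the manner of Guerra and
Toninelli. For $\beta<1/(1+\sqrt\alpha)$ the argument also gives an explicit
error of order $1/N$. In this open region, and for $\alpha>0$, it leads to short
proofs of the known almost sure limits and Gaussian fluctuations of the free
energy.
\end{abstract}

\section*{Introduction}

The Hopfield model \cite{hopfield} is the basic example of an associative
memory, and a meeting point of neural networks and spin glasses. When the number
of patterns is $\alpha$ times the number of neurons, the theory of Amit,
Gutfreund and Sompolinsky \cite{ags} predicts that the free energy is annealed
as long as the inverse temperature $\beta$ does not exceed
\begin{equation}\label{critical}
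\beta_c(\alpha)=\frac1{1+\sqrt\alpha}.
\end{equation}
For binary patterns, this phase was put on rigorous ground by Scacciatelli and
Tirozzi \cite{ST}, with a cluster expansion, and by Talagrand \cite{tala98},
with a truncated second moment and concentration of measure. Its fluctuations
were obtained in \cite{CKT}.

For Gaussian patterns (the \emph{analogical} network), Barra and Guerra
\cite{BG} covered part of the region by computing moments of the partition
function. The whole region $\beta\le\beta_c(\alpha)$ is the main theorem of
Barra, Genovese, Guerra and Tantari \cite[Theorem 1]{BGGT}. They interpolate
between the network and a pair of independent systems, the
Sherrington--Kirkpatrick (SK) model and a Gaussian spin glass with a quartic
regularization \cite{gauss}, and then invoke the high temperature theorem for
each of the two.

Other routes are available today. The normalized partition function is the
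likelihood ratio of a spiked Wishart model. Perry, Wein, Bandeira and Moitra
\cite{PWBM} bound its second moment, conditioned on an event involving both
signal and noise, by a large deviation analysis of a $2\times2$ Wishart density.
A concentration argument then gives the free energy. Choo and Lee \cite{CL}
obtain the free energy and its fluctuations for $\beta<\beta_c$, for a wide
class of patterns and spins, from a multigraph expansion. Finally, with the much
heavier theory of non-convex spin glasses, a variational formula valid at all
temperatures was announced in \cite{CCM}, where the line (\ref{critical}) is
read off from it, and proved in \cite{ABCHIM}.

Our aim is to prove the theorem of \cite{BGGT}, critical line included, with no
auxiliary spin glass, no expansion, no large deviations and no concentration
inequality. We follow the gap between the quenched and the annealed pressure
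while the interaction is switched on. Once the gap is multiplied by a suitable
linear factor, Jensen's inequality bounds its derivative in terms of a single
integral, which contains no disorder and is estimated in two lines.

The ingredients have clear precedents. The idea of closing a differential
inequality for the gap by coupling two replicas is due to Guerra and Toninelli
\cite[Section 3]{GT}, who used it for the SK model. Theirs is the argument
closest to ours. It is developed further in \cite{talabook}, and is applied to a
bipartite model with bounded spins in \cite{EJ}. The device of conditioning on a
ball, and then releasing one of two replicas from it, appears in
\cite[Proposition 3.9]{PWBM} for the spiked Wigner model. The change of variance
of the hidden spins and a restricted exponential moment of the overlaps are both
used in \cite{CL}. What we add is the observation that these steps, in the form
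given below, already make a complete proof.

In Section One we define the model and normalize its bipartite representation.
In Section Two we prove the main theorem, which is complete at the end of
Subsection \ref{main}, and then draw its consequences. Section Three records the
short verification of the replica symmetric identity of \cite{BGGT}, and Section
Four concludes. An appendix treats the fluctuations of the free energy.

\section{The model and its basic properties}

\subsection{The analogical network}

The neurons are $\sigma\in\{-1,1\}^N$, and the entries $\xi_i^\mu$ of the
patterns, with $1\le i\le N$ and $1\le\mu\le p$, are independent standard
Gaussians. We write $\E$ for the average over them, and $|\cdot|$ for the
Euclidean norm. The Hamiltonian and the partition function are
\[
H_N(\sigma)=-\frac1N\sum_{\mu=1}^p\sum_{i<j}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,
\qquad Z_{N,p}(\beta)=\sum_\sigma e^{-\beta H_N(\sigma)}.
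\]
Restoring the diagonal terms, which do not depend on $\sigma$, we obtain
\begin{equation}\label{tilde}
Z_{N,p}(\beta)=e^{-\beta|\xi|^2/(2N)}\,\tilde Z_{N,p}(\beta),\qquad
\tilde Z_{N,p}(\beta)=\sum_\sigma
\exp\Big(\frac\beta{2N}\sum_{\mu=1}^p(\xi^\mu\cdot\sigma)^2\Big).
\end{equation}
The quenched and annealed pressures to be compared are
$N^{-1}\E\ln\tilde Z_{N,p}$ and $N^{-1}\ln\E\tilde Z_{N,p}$. In the
thermodynamic limit, $N\to\infty$ and $p/N\to\alpha\in[0,\infty)$.

\subsection{The normalized bipartite representation}

Let $\gamma$ be the standard Gaussian measure on $\R^p$. Since
$\int e^{h\cdot z}d\gamma(z)=e^{|h|^2/2}$,
\[
\tilde Z_{N,p}(\beta)=\sum_\sigma\int e^{\sqrt\beta K(\sigma,z)}\,d\gamma(z),
\qquad K(\sigma,z)=\frac1{\sqrt N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu .
\]
The field $K$ is centered and Gaussian. Its variance is $|z|^2$, and its
covariance between two replicas $(\sigma^a,z^a)$ and $(\sigma^b,z^b)$ is
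\[
Q_{ab}=\frac1N(\sigma^a\cdot\sigma^b)(z^a\cdot z^b).
\]
Let $\rho$ be the product of the uniform probability on $\{-1,1\}^N$ with
$\gamma$. For $0\le\beta<1$ put $\lambda=\beta/(1-\beta)$. The substitution
$z\to z/\sqrt{1-\beta}=\sqrt{1+\lambda}\,z$ gives
\begin{equation}\label{L}
\tilde Z_{N,p}(\beta)=2^N(1-\beta)^{-p/2}L,\qquad
L=\int w_\lambda\,d\rho,\qquad w_t=e^{\sqrt tK-t|z|^2/2}.
\end{equation}
The weights $w_t$ satisfy
\begin{equation}\label{weights}
\E w_t=1,\qquad
\E\big[w_t(\sigma^1,z^1)\,w_t(\sigma^2,z^2)\big]=e^{tQ_{12}}.
\end{equation}
In particular $\E L=1$, so that $L=\tilde Z_{N,p}/\E\tilde Z_{N,p}$, and
$\E\ln L\le0$ by Jensen's inequality. Note also that, for $\beta<1$, the
condition $\beta<\beta_c(\alpha)$ reads $\alpha\lambda^2<1$.

\section{A direct approach to the annealed region}

\subsection{The interpolation and its flow}\label{main}

We have to bound $\E\ln L$ from below. At $\beta=0$ we have $L=1$, so let
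$0<\beta<1$, and suppose that $\theta\in(0,1)$ satisfies
\begin{equation}\label{theta}
\lambda^2p/N\le\theta^4 .
\end{equation}
Let $\nu$ be the measure $\rho$ conditioned on the ball
$B=\{|z|^2\le p/\theta\}$. Markov's inequality gives $\rho(B)\ge1-\theta$, hence
$\nu\le\rho/(1-\theta)$. Our interpolating structure is
\[
W_t=\int w_t\,d\nu,\qquad\varphi(t)=\E\ln W_t\qquad(t\ge0),
\]
for which
\begin{equation}\label{ends}
\varphi(0)=0,\qquad L\ge(1-\theta)W_\lambda .
\end{equation}
We denote by $\omega_t$ the Boltzmann state $w_t\,d\nu/W_t$, by $\Omega_t$ the
product of two copies of it, and we set
$\langle\cdot\rangle_t=\E\Omega_t(\cdot)$.

On $B$ we have $|K|\le|\xi|\sqrt{p/\theta}$. Hence $\varphi$ is continuous, and
for $t>0$ it may be differentiated under the integrals. Gaussian integration by
parts gives
\[
\langle K\rangle_t=\frac{\sqrt t}N\sum_{i,\mu}
\E\big[\omega_t(z_\mu^2)-\omega_t(\sigma_iz_\mu)^2\big]
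=\sqrt t\,\big(\langle|z|^2\rangle_t-\langle Q_{12}\rangle_t\big),
\]
so the flow is
\begin{equation}\label{flow}
\varphi'(t)=\frac{\langle K\rangle_t}{2\sqrt t}-\frac{\langle|z|^2\rangle_t}2
=-\frac12\langle Q_{12}\rangle_t .
\end{equation}

Now put $T=\lambda/\theta$ and multiply $\varphi$ by $T-t$. We use (\ref{flow}),
then Jensen's inequality for $\Omega_t$, then Jensen's inequality for $\E$
together with (\ref{weights}):
\begin{align}
-2\frac d{dt}\big[(T-t)\varphi(t)\big]
&=\E\big[\ln W_t^2+(T-t)\,\Omega_t(Q_{12})\big]\nonumber\\
&\le\E\ln\int w_t(\sigma^1,z^1)\,w_t(\sigma^2,z^2)\,
e^{(T-t)Q_{12}}\,d\nu^{\otimes2}\nonumber\\
&\le\ln M,\qquad\text{where }M=\int e^{TQ_{12}}\,d\nu^{\otimes2}.\label{key}
\end{align}

The number $M$ depends neither on $t$ nor on the patterns. To estimate it, fix
the first replica in $B$ and use $\nu\le\rho/(1-\theta)$ for the second. Average
over $\sigma^2$, apply $\cosh x\le e^{x^2/2}$, and note that under $\gamma$ the
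variable $z^1\cdot z^2$ is a centered Gaussian of variance $|z^1|^2$:
\begin{align*}
\int e^{TQ_{12}}\,d\rho(\sigma^2,z^2)
&=\int\cosh^N\Big(\frac{T\,z^1\cdot z^2}N\Big)\,d\gamma(z^2)\\
&\le\int e^{T^2(z^1\cdot z^2)^2/(2N)}\,d\gamma(z^2)
=\Big(1-\frac{T^2|z^1|^2}N\Big)^{-1/2}.
\end{align*}
Here $T^2|z^1|^2/N\le\lambda^2p/(\theta^3N)\le\theta$ by (\ref{theta}).
Therefore
\begin{equation}\label{M}
M\le(1-\theta)^{-3/2}.
\end{equation}
Integrating (\ref{key}) over $[0,\lambda]$ we find
\begin{equation}\label{phi}
\varphi(\lambda)\ge-\frac{\lambda\ln M}{2(T-\lambda)}
\ge\frac\theta{1-\theta}\ln(1-\theta),
\end{equation}
and (\ref{ends}) turns this into $\E\ln L\ge(1-\theta)^{-1}\ln(1-\theta)$.

If $\beta<\beta_c(\alpha)$, one fixed $\theta<1$ satisfies (\ref{theta}) for all
large $N$. Then $\E\ln L$ stays bounded, and (\ref{L}) gives the limit of the
quenched pressure. To reach the critical line, observe that the exponents in
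$\tilde Z_{N,p}$ are nonnegative, and that $\sum a_j^r\le(\sum a_j)^r$ for
$a_j\ge0$ and $r\ge1$. Thus
\[
\ln\tilde Z_{N,p}(\beta)\le\ln\tilde Z_{N,p}(\beta_c)
\le\frac{\beta_c}\beta\ln\tilde Z_{N,p}(\beta)\qquad(0<\beta<\beta_c).
\]
Apply $N^{-1}\E$, let $N\to\infty$, and then let $\beta\uparrow\beta_c$. We have
proved the following theorem.

\begin{theorem}\label{annealed}
If $p/N\to\alpha\ge0$ and $0\le\beta\le\beta_c(\alpha)=1/(1+\sqrt\alpha)$, then
\begin{equation}\label{limit}
\lim_{N\to\infty}\frac1N\E\ln\tilde Z_{N,p}(\beta)
=\ln2-\frac\alpha2\ln(1-\beta),
\end{equation}
where the last term is read as zero when $\alpha=0$. Moreover, for all
$N,p\ge1$, $\beta\in[0,1)$ and $\theta\in(0,1)$ such that
$\frac pN\big(\frac\beta{1-\beta}\big)^2\le\theta^4$,
\begin{equation}\label{finite}
0\le\ln\E\tilde Z_{N,p}(\beta)-\E\ln\tilde Z_{N,p}(\beta)
\le\frac1{1-\theta}\ln\frac1{1-\theta}.
\end{equation}
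\end{theorem}

\begin{remark}
Formula (\ref{limit}) is Theorem 1 of \cite{BGGT}, while the finite size bound
(\ref{finite}) does not appear there. The ball is what removes the obstruction
met by the plain second moment. Indeed, the terms with $\sigma^1=\sigma^2$ make
$\E L^2$ infinite as soon as $\beta\ge1/2$, although $\beta_c>1/2$ for
$\alpha<1$. The restriction to $B$ costs only the constant factor in
(\ref{ends}).
\end{remark}

\begin{remark}
The middle line of (\ref{key}) is the quenched log-partition function of two
coupled replicas. In \cite{GT} its SK counterpart is bounded by a second
interpolation, and a Gronwall argument follows. Here the annealed bound is
enough, and the coupling strength $T-t$ produces an exact derivative.
\end{remark}

\subsection{Thermodynamics inside the annealed region}

We now recover Theorems 2 and 3 of \cite{BGGT}. Let $\alpha>0$ and
$0<\beta<\beta_c(\alpha)$, fix $\theta$ with $\alpha\lambda^2<\theta^4<1$, and
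take $N$ large enough for (\ref{theta}) to hold.

For almost sure convergence, and only for this, we use Gaussian concentration
\cite[Section 1.3]{talabook}: an $\ell$-Lipschitz function $F$ of a standard
Gaussian vector satisfies $\Prob(|F-\E F|\ge u)\le2e^{-u^2/(4\ell^2)}$ for
$u>0$. The gradient of $K$ in $\xi$ has norm $|z|$, so this applies to
$F=\ln W_\lambda$ with $\ell^2=\lambda p/\theta$. By (\ref{ends}) and
(\ref{phi}), the probability that $\ln L\le-\varepsilon N$ is then exponentially
small in $N$, for each $\varepsilon>0$. So is the probability that
$\ln L\ge\varepsilon N$, because $\E L=1$. The Borel--Cantelli lemma gives
$N^{-1}\ln L\to0$ almost surely. Also $|\xi|^2/N^2\to\alpha$ almost surely,
since its mean is $p/N$ and its variance $2p/N^3$ is summable.

By (\ref{tilde}) and (\ref{L}), this determines the almost sure limit of
$N^{-1}\ln Z_{N,p}$ at all rational $\beta\in(0,\beta_c)$ at once. These
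functions are convex in $\beta$ and the limit is smooth, so they converge on the
whole interval together with their first derivatives. At $\beta=0$ the value is
$\ln2$ and the derivative is $0$, for every $N$. This proves the next statement.

\begin{theorem}\label{thermo}
If $p/N\to\alpha>0$ and $0\le\beta<\beta_c(\alpha)$, the pressure, the internal
energy and the entropy per neuron satisfy, almost surely,
\begin{align*}
A_{N,p}&=N^{-1}\ln Z_{N,p}(\beta)\ \to\
\ln2-\frac\alpha2\ln(1-\beta)-\frac{\alpha\beta}2,\\
u_{N,p}&=-\partial_\beta A_{N,p}\ \to\ -\frac{\alpha\beta}{2(1-\beta)},\\
s_{N,p}&=A_{N,p}+\beta u_{N,p}\ \to\
\ln2-\frac\alpha2\ln(1-\beta)-\frac{\alpha\beta}2
-\frac{\alpha\beta^2}{2(1-\beta)}.
\end{align*}
\end{theorem}

The quenched averages have the same limits, by Theorem \ref{annealed} and the
same convexity argument. The estimate (\ref{M}) also controls the fluctuations,
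as we show in the Appendix.

\begin{theorem}\label{clt}
If $p/N\to\alpha>0$ and $0\le\beta<\beta_c(\alpha)$, then, in distribution,
\[
\ln\tilde Z_{N,p}(\beta)-\ln\E\tilde Z_{N,p}(\beta)\ \to\ S\chi-\frac{S^2}2,
\qquad S^2=-\frac12\ln\Big(1-\frac{\alpha\beta^2}{(1-\beta)^2}\Big),
\]
where $\chi$ is a standard Gaussian.
\end{theorem}

\section{The replica symmetric identity}

The remaining numbered theorem of \cite{BGGT} is an algebraic identity between
replica symmetric approximations, independent of the results above. Its
verification is omitted there, so we supply it. Let $(\bar q,\bar p)$ solve
\begin{equation}\label{RS}
\bar q=\E\tanh^2\big(\chi\sqrt{\alpha\beta\bar p}\big),\qquad
\bar p=\beta\bar q/\beta_2^2,\qquad\text{with }\beta_2=1-\beta(1-\bar q)>0,
\end{equation}
where $\E$ now averages over $\chi$. Put $\beta_1=\sqrt\alpha\beta/\beta_2$ and
$I(x)=\ln2+\E\ln\cosh(\chi\sqrt x)$. The definitions give
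\begin{equation}\label{rel}
\beta_1^2\bar q=\alpha\beta\bar p,\qquad
\beta_2^2\bar p=\beta\bar q=\beta_2-(1-\beta).
\end{equation}
These relations say that $\bar q$ solves the SK self-consistency equation at
$\beta_1$, and that $\bar p$ is the order parameter of the Gaussian spin glass
at $(\beta_2,\beta)$. With $v=(1-\beta+\beta_2^2\bar p)^{-1}$, the three replica
symmetric pressures are\footnote{In \cite{BGGT}, where $v$ is called $\sigma^2$,
the first term of $A^{RS}_{Gauss}$ is printed as $\frac12\ln\sigma$, and the
definition of $\sigma^2$ has $\beta^2$ in place of $\beta_2^2$. We read both as
misprints.}
\begin{align*}
A^{RS}_{NN}&=I(\alpha\beta\bar p)-\frac\alpha2\ln\beta_2
+\frac{\alpha\beta\bar q}{2\beta_2}-\frac{\alpha\beta}2\bar p(1-\bar q),\\
A^{RS}_{SK}&=I(\beta_1^2\bar q)+\frac{\beta_1^2}4(1-\bar q)^2,\qquad
A^{RS}_{Gauss}=\frac12\ln v+\frac{\beta_2^2\bar pv}2+\frac{\beta_2^2\bar p^2}4 .
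\end{align*}
By (\ref{rel}) we have $v=1/\beta_2$ and
\begin{align*}
A^{RS}_{SK}-\frac{\beta_1^2}4
&=I(\alpha\beta\bar p)-\frac{\alpha\beta}2\bar p+\frac{\alpha\beta}4\bar p\bar q,\\
\alpha A^{RS}_{Gauss}
&=-\frac\alpha2\ln\beta_2+\frac{\alpha\beta\bar q}{2\beta_2}
+\frac{\alpha\beta}4\bar p\bar q .
\end{align*}
Adding the two lines, we obtain \cite[Theorem 4]{BGGT}.

\begin{theorem}
For every solution of (\ref{RS}), the expressions above satisfy
$A^{RS}_{NN}=A^{RS}_{SK}-\beta_1^2/4+\alpha A^{RS}_{Gauss}$.
\end{theorem}

\section{Conclusions and outlook}

The annealed region of the analogical network can be reached without solving any
other spin glass. The flow inequality (\ref{key}) reduces the problem to a
one-dimensional Gaussian integral, and the line $\beta(1+\sqrt\alpha)=1$ is
where that integral ceases to converge at the typical radius $|z|^2=p$.

The derivation of (\ref{key}) does not use the bipartite form of the Gaussian
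field, so it may be useful for other networks with continuous units. It does use
the Gaussian law of the patterns. We have not treated binary patterns, external
fields, or the overlap fluctuations discussed in the appendix of \cite{BGGT}.

\section*{Appendix.\\Fluctuations of the free energy}

We prove Theorem \ref{clt}, which is also a special case of
\cite[Corollary 1.4]{CL}. As in Aizenman, Lebowitz and Ruelle \cite{ALR}, we
truncate an expansion in $L^2$ and identify its first terms by their moments.
Instead of counting graphs, we read these moments from the central limit theorem
for independent replicas. The two-replica case of the formula we use is familiar
from the study of low-degree likelihood ratios \cite{KWB}.

The case $\beta=0$ is trivial. Otherwise fix $\theta$ with
$\alpha\lambda^2<\theta^4<1$. By the law of large numbers $\rho(B)\to1$. The
variable $L-\rho(B)W_\lambda$ is nonnegative with mean $1-\rho(B)$, so it
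suffices to show that $W_\lambda\to e^{S\chi-S^2/2}$ in distribution.

Since $\nu$ is invariant under $z\to-z$, the function $W_t$ is entire in $t$:
\[
W_t=\int\cosh(\sqrt tK)\,e^{-t|z|^2/2}\,d\nu=\sum_{k\ge0}X_kt^k,\qquad X_0=1 .
\]
As in (\ref{weights}), for $t_1,\dots,t_n\ge0$,
\begin{equation}\label{replicas}
\E\prod_{a=1}^nW_{t_a}
=\int\exp\Big(\sum_{a<b}\sqrt{t_at_b}\,Q_{ab}\Big)\,d\nu^{\otimes n}.
\end{equation}
At fixed $N$ both sides may be expanded term by term, because $z$ is bounded.
Hence $\E X_{k_1}\cdots X_{k_n}$ is the $\nu^{\otimes n}$-average of a
polynomial in $(Q_{ab})_{a<b}$ whose coefficients do not depend on $N$. The case
$n=2$ shows that the $X_k$ are orthogonal and that $\sum_kT^{2k}\E X_k^2=M$.
Since $\lambda=\theta T$, the bound (\ref{M}) gives, for all large $N$,
\begin{equation}\label{tail}
\E\Big(W_\lambda-\sum_{k\le m}X_k\lambda^k\Big)^2
\le\theta^{2m}(1-\theta)^{-3/2}.
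\end{equation}

Under $\rho^{\otimes n}$, the multivariate central limit theorem shows that the
variables $\sigma^a\cdot\sigma^b/\sqrt N$ and $z^a\cdot z^b/\sqrt p$, for $a<b$,
converge jointly to independent standard Gaussians $g_{ab}$ and $g'_{ab}$. The
same holds under $\nu^{\otimes n}$, as $\rho(B)\to1$. Thus $(Q_{ab})$ converges
in law to $(\sqrt\alpha\,g_{ab}g'_{ab})$. All mixed moments converge too,
because $\int\cosh(TQ_{12})\,d\nu^{\otimes2}=M$ is bounded. Now
$\E e^{ugg'}=(1-u^2)^{-1/2}$ for $|u|<1$. Therefore $\E X_{k_1}\cdots X_{k_n}$
tends to the coefficient of $t_1^{k_1}\cdots t_n^{k_n}$ in
\begin{equation}\label{product}
\prod_{a<b}(1-\alpha t_at_b)^{-1/2}.
\end{equation}

To recognize these moments, take independent standard Gaussians $\chi_k$, put
$c_k=\sqrt{\alpha^k/(2k)}$, and define, for $|t|<1/\sqrt\alpha$,
\[
V_t=\exp\sum_{k\ge1}\Big(c_k\chi_kt^k-\frac12c_k^2t^{2k}\Big)
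=\sum_{k\ge0}Y_kt^k .
\]
Since $\sum_kc_k^2x^k=-\frac12\ln(1-\alpha x)$, the average $\E\prod_aV_{t_a}$
equals (\ref{product}). It may be expanded term by term, since the majorant
$\exp\sum_k(c_k|\chi_k||t|^k+c_k^2|t|^{2k}/2)$ has finite moments of all orders.
So the mixed moments of the $X_k$ converge to those of the $Y_k$.

For a power series with constant term $1$, the first $m$ coefficients of its
logarithm are universal polynomials in its own first $m$ coefficients, and
conversely. Hence the first $m$ Taylor coefficients of $\ln W_t$ converge in the
sense of moments to those of $\ln V_t$. The latter form a Gaussian vector, which
is determined by its moments, so the convergence holds in law. Applying the
inverse polynomials, $(X_1,\dots,X_m)\to(Y_1,\dots,Y_m)$ in law for every $m$.

Finally, $\sum_{k\le m}Y_k\lambda^k\to V_\lambda$ almost surely as $m\to\infty$,
and the bound (\ref{tail}) is uniform in $N$. It follows that
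$W_\lambda\to V_\lambda$ in law. The variable $\ln V_\lambda$ is Gaussian, with
variance $-\frac12\ln(1-\alpha\lambda^2)=S^2$ and mean $-S^2/2$. This proves
Theorem \ref{clt}.

\begin{thebibliography}{99}

\bibitem{ALR} M. Aizenman, J. Lebowitz, D. Ruelle, \emph{Some rigorous results
on the Sherrington--Kirkpatrick spin glass model}, Commun. Math. Phys.
\textbf{112}, 3--20 (1987).

\bibitem{ABCHIM} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa,
J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306
(2026).

\bibitem{ags} D.J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Storing infinite
numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett.
\textbf{55}, 1530--1533 (1985).

\bibitem{BGGT} A. Barra, G. Genovese, F. Guerra, D. Tantari, \emph{How glassy
are neural networks?}, J. Stat. Mech. P07009 (2012), arXiv:1205.3900.

\bibitem{gauss} A. Barra, G. Genovese, F. Guerra, D. Tantari, \emph{A solvable
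mean field model of a Gaussian spin glass}, arXiv:1109.4069 (2011).

\bibitem{BG} A. Barra, F. Guerra, \emph{About the ergodic regime in the
analogical Hopfield neural networks. Moments of the partition function},
J. Math. Phys. \textbf{49}, 125217 (2008).

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the
Hopfield model with Gaussian patterns}, arXiv:2610.32618 (2026).

\bibitem{CL} H. Choo, J.O. Lee, \emph{Free energy and fluctuations of
generalized bipartite Sherrington--Kirkpatrick models and generalized Hopfield
models}, arXiv:2610.29055 (2026).

\bibitem{CKT} F. Comets, I. Kurkova, J. Trashorras, \emph{Fluctuations of the
free energy in the high temperature Hopfield model}, Stoch. Proc. Appl.
\textbf{113}, 1--35 (2004).

\bibitem{EJ} A. El Alaoui, M.I. Jordan, \emph{Detection limits in the
high-dimensional spiked rectangular model}, arXiv:1802.07309 (2018).

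\bibitem{GT} F. Guerra, F.L. Toninelli, \emph{Quadratic replica coupling in the
Sherrington--Kirkpatrick mean field spin glass model}, J. Math. Phys.
\textbf{43}, 3704 (2002), arXiv:cond-mat/0201091.

\bibitem{hopfield} J.J. Hopfield, \emph{Neural networks and physical systems
with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA
\textbf{79}, 2554--2558 (1982).

\bibitem{KWB} D. Kunisky, A.S. Wein, A.S. Bandeira, \emph{Notes on computational
hardness of hypothesis testing: predictions using the low-degree likelihood
ratio}, arXiv:1907.11636 (2019).

\bibitem{PWBM} A. Perry, A.S. Wein, A.S. Bandeira, A. Moitra, \emph{Optimality
and sub-optimality of PCA I: spiked random matrix models}, Ann. Statist.
\textbf{46}, 2416--2451 (2018), arXiv:1807.00891.

\bibitem{ST} E. Scacciatelli, B. Tirozzi, \emph{Fluctuation of the free energy
in the Hopfield model}, J. Stat. Phys. \textbf{67}, 981 (1992).

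\bibitem{tala98} M. Talagrand, \emph{Rigorous results for the Hopfield model
with many patterns}, Probab. Theory Relat. Fields \textbf{110}, 177--276 (1998).

\bibitem{talabook} M. Talagrand, \emph{Mean field models for spin glasses},
Volumes I and II, Springer (2011).

\end{thebibliography}
\end{document}
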